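# Picking the Winners: Clairvoyant Control of Resource-Constrained Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource-constrained branching process of Mannor and Xu, a linear budget limits how many individuals reproduce in each round, and the controller chooses them by type. We ask what changes if the choice may depend on their future family trees. We assume finitely many types and a finite, positive mean matrix with Perron root $\rho>1$. Whenever growth is possible, the optimal growth factor from a large initial population is the blow-up point of a discounted max-type recursion, and policies that look finitely many generations ahead come arbitrarily close to it. A sufficiently small budget forces extinction if and only if the offspring numbers have an exponential moment. As the budget vanishes, the blow-up point tends to $\rho^{1/\omega}$, where $\omega$ is the supremum of the orders of the finite offspring moments.

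For single-type birth–death populations of which a fraction $1/d$ may be kept, with $d\ge2$ an integer, we find the extinction region in closed form. For example, halving a pure-birth tumor in every round eradicates it almost surely, whatever its initial size and whichever cells survive, if and only if its mean regrowth between rounds is at most $32/27$. Without foresight, any factor below $2$ will do.

## 1. Introduction

Mannor and Xu [1] study a multi-type branching process in which the number of individuals allowed to reproduce is at most a linear function of the current population. Their controller sees types but not future offspring. They show that a fixed mixture of types achieves the best growth rate, and that this rate depends on the offspring laws only through their means.

We keep their process and their budget, and ask how fast the population can grow when *any* selection within the budget is allowed, including selections that depend on the future. Both of their applications lead to this question.

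### 1.1. Example 1: Marketing with Referral Forecasts

A firm spends a fraction $\beta$ of its revenue on coupons, and only coupon holders recruit new customers. A firm with a map of the social network may know whom a customer would recruit, and whom those recruits would bring in. It can then fund a poor recruiter who leads to a good one, provided that other customers cover the cost in the meantime. How much is this knowledge worth?

### 1.2. Example 2: A Dose That Works Whichever Cells Survive

A treatment kills at least a fraction $1-\beta$ of a tumor in each round. The robust benchmark of [1] lets an adversary choose the types of the survivors. Within each type, however, the survivors reproduce like typical cells. If tolerance to the drug is associated with later proliferation, this need not be the worst case. Which values of $\beta$ guarantee extinction under every such association?

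### 1.3. Remarks on Modeling Assumptions and Objectives

We fix the law of the untreated family forest and place no restriction on how the selection depends on it. In the second example, clairvoyance therefore stands for an unknown dependence, and the resulting dose is a worst-case bound. As in [1], the budget applies to each round separately and cannot be saved or borrowed.

### 1.4. Overview of the Paper

Section 2 defines the model and Section 3 states three theorems. Theorem 1 identifies the clairvoyant growth rate, Theorem 2 describes small budgets, and Theorem 3 solves the extinction problem for birth–death populations when $1/\beta$ is an integer. Section 4 gives examples. Sections 5–7 contain the proofs, and Section 8 lists open questions.

### 1.5. Related Work

In [1], and in the resource-dependent processes of Bruss and Duerinckx [2], individuals are chosen without knowledge of their offspring. Pakes and Dekking [3] determine when a Galton–Watson tree contains a complete $d$-ary subtree. Their constraint applies at each vertex, whereas ours couples a whole generation. We know of no earlier treatment of the clairvoyant problem.

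Optimizing over finite subtrees by a max-type recursion is an idea of Aldous [4]; see also [5]. Undiscounted recursions of this kind also define the Derrida–Retaux model [6] and parking on trees [7, 8]. We borrow two arguments from the parking literature: a finite solution has a bounded mean [7, 8], and a single large value deep in the tree can cause blow-up [9, 10]. Our use of dual prices follows the von Neumann–Gale growth model [11].

Exact parking thresholds on supercritical trees were found for the binary tree by Aldous, Contat, Curien and Hénard [9], and for geometric trees by Chen and Contat [10]. Both papers have one spot per vertex and i.i.d. arrivals. The recursion behind Theorem 3 has $d$ spots per vertex and arrivals equal to the number of children. Multiple spots and degree-dependent arrivals are both suggested as extensions in [10, §3.3]. We use the cluster decomposition of [9, 10], and solve the resulting equation by a substitution of the kind used to count planar constellations [12].

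## 2. Problem Formulation

### 2.1. Notation

There are $K$ types. Under $\mathbb P_i$ we have a multi-type Galton–Watson tree whose root has type $i$. The root's offspring vector is $\xi$, its number of children is $\|\xi\|$, and $R_{ji}=\mathbb E_i\xi_j$. An individual of type $i$ yields revenue $p_i>0$.

**Throughout, we assume that $0<R_{ji}<\infty$ for all $i,j$, and that the Perron root $\rho$ of $R$ exceeds $1$.** Let $u$ be the probability vector with $Ru=\rho u$.

For a set $Z$ of individuals, $|Z|$ is its size and $\|Z\|_p$ is its total revenue. An individual $v$ has generation $|v|$ and set of children $\mathrm{ch}(v)$, and we put $r_v=\|\mathrm{ch}(v)\|_p$. When the individual is omitted from a symbol, we mean the root.

### 2.2. The Dynamic System

Fix a budget parameter $\beta>0$ and a set $Z_0$ of $N$ individuals of given types. Generate their entire family trees independently.

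**Definition 1.** A *selection* is a sequence of sets $S_t\subseteq Z_t$, where $Z_{t+1}$ is the set of children of $S_t$. It is *feasible* if
$$|S_t|\le\beta\|Z_t\|_p\qquad\text{for all }t\ge0. \tag{1}$$
A *policy with foresight $L$* is a feasible selection in which $S_t$ is a function of generations $0,\dots,t+L$ of the forest.

Foresight $0$ corresponds to the stochastic model of [1]. A clairvoyant controller may use any feasible selection.

## 3. Main Results

### 3.1. Characterization of the Clairvoyant Growth Rate

A *subtree at $v$* is a finite, possibly empty, subset of the family tree of $v$ that contains the parent of each of its members other than $v$. For $\kappa\ge1$, define
$$V_{\kappa,\beta}(v)=\sup_{A\text{ subtree at }v}\ \sum_{y\in A}\kappa^{-(|y|-|v|)}\Big(\frac{\beta r_y}{\kappa}-1\Big). \tag{2}$$
This is the best net present value of the family of $v$ to an investor who can borrow and lend at interest factor $\kappa$.

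Restricting (2) to $|y|-|v|<n$ gives variables $V^{(n)}\uparrow V_{\kappa,\beta}$. They satisfy $V^{(0)}=0$ and
$$V^{(n+1)}(v)=\bigg(\frac1\kappa\Big(\beta r_v+\sum_{y\in \mathrm{ch}(v)}V^{(n)}(y)\Big)-1\bigg)^+. \tag{3}$$

Call $(\kappa,\beta)$ *tame* if $V_{\kappa,\beta}<\infty$ almost surely under every $\mathbb P_i$. With $\sup\emptyset=0$, put
$$\kappa_\infty(\beta)=\inf\{\kappa\ge1:(\kappa,\beta)\text{ is tame}\},\qquad \beta_\infty=\sup\{\beta>0:(1,\beta)\text{ is tame}\}.$$
The function $\kappa_\infty$ is nondecreasing. It is at most $\rho$, because $\sum_y\kappa^{-|y|}r_y$ has finite mean for $\kappa>\rho$.

**Theorem 1 (Growth with Foresight).** *The pair $(1,\beta)$ is tame if and only if $\beta\le\beta_\infty$. Moreover:*

1. *If $\beta\le\beta_\infty$, then almost surely $\sup_t|Z_t|$ is bounded uniformly over all feasible selections. If $\beta<\beta_\infty$, the same holds for $\sum_t|Z_t|$, so every feasible selection dies out.*
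2. *If $\beta>\beta_\infty$, then $\kappa_\infty(\beta)>1$. Almost surely, every feasible selection satisfies $\limsup_t|Z_t|^{1/t}\le\kappa_\infty(\beta)$. With probability tending to $1$ as $N\to\infty$, some feasible selection satisfies $\lim_t|Z_t|^{1/t}=\kappa_\infty(\beta)$.*
3. *If $1<\kappa<\kappa_\infty(\beta)$, there are a finite $L$, independent of $N$, and a policy with foresight $L$ for which $\liminf_t|Z_t|^{1/t}\ge\kappa$ with probability tending to $1$ as $N\to\infty$.*

Thus the constraints (1), one for each round, can be replaced by a single interest rate.

### 3.2. Small Budgets

Without foresight, the growth factor is $O(\beta)$ as $\beta\downarrow0$. With foresight, it is governed by the tails of the offspring laws. Let
$$\omega=\sup\{s\ge1:\ \mathbb E_i\|\xi\|^s<\infty\text{ for all }i\}\in[1,\infty].$$

**Theorem 2 (Small Budgets).**

1. *$\beta_\infty>0$ if and only if there is $\lambda>0$ with $\mathbb E_ie^{\lambda\|\xi\|}<\infty$ for all $i$.*
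2. *$\kappa_\infty(\beta)\downarrow\rho^{1/\omega}$ as $\beta\downarrow0$.*

If referral counts have a power-law tail, a firm with enough initial customers and enough foresight can therefore grow at any factor below $\rho^{1/\omega}$ on any positive budget.

### 3.3. Birth–Death Populations

Let $K=1$ and $p_1=1$. If cells divide and die at constant rates between treatments, the offspring law has the form
$$\mathbb P(\xi=0)=1-\pi,\qquad \mathbb P(\xi=k)=\frac{\pi}{\mu}\Big(1-\frac1\mu\Big)^{k-1},\quad k\ge1. \tag{4}$$
Here $0<\pi\le1$ and $\rho=\pi\mu>1$.

**Theorem 3 (Exact Extinction Region).** *Assume (4), and let $\beta=1/d$ for an integer $d\ge2$. If some $s\in(0,1)$ satisfies*
$$\frac{1-\pi s^d}{d}\ \le\ 1-s\ \le\ \frac{(1-\pi s^d)^d}{\mu}, \tag{5}$$
*then almost surely every feasible selection dies out. Otherwise $\kappa_\infty(1/d)>1$.*

**Corollary 1 (Pure Birth).** *In Theorem 3, let $\pi=1$. Almost sure extinction of every feasible selection holds for all $N$ if and only if*
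$$\rho\le\rho_d:=\max_{0<s<1}\frac{(1-s^d)^d}{1-s}.$$
*We have $\rho_2=32/27$, and $\rho_d\sim d/\ln d$ as $d\to\infty$.*

## 4. Numerical Examples

### 4.1. A Pure-Birth Tumor

Without foresight, $\mathbb E|Z_{t+1}|\le(\rho/d)\,\mathbb E|Z_t|$, so $\rho<d$ ensures extinction. The table compares this with Corollary 1.

| Fraction killed per round | 50% | 66.7% | 75% | 80% | 90% | 99% |
|---|---|---|---|---|---|---|
| Regrowth threshold without foresight | 2 | 3 | 4 | 5 | 10 | 100 |
| Regrowth threshold $\rho_d$ | 1.185 | 1.369 | 1.546 | 1.719 | 2.524 | 13.67 |

The two-compartment tumor in [1] has $\rho\approx1.62$, and the robust kill fraction reported there is 45%. For a single-type pure-birth tumor with the same $\rho$, killing 39% suffices without foresight. Against arbitrary selections, killing 75% is not enough, while 80% is.

### 4.2. Cells That Divide or Die

Let $K=1$ and $p_1=1$. Suppose that $\xi=2$ with probability $\pi>1/2$, and $\xi=0$ otherwise.

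If $\kappa\ge2\beta$, no term of (2) is positive. If $1\le\kappa<2\min\{\beta,\pi\}$, the dividing cells contribute positive terms and form a branching process with mean $2\pi>\kappa$, so $(\kappa,\beta)$ is not tame. Hence $\beta_\infty=1/2$ and
$$\kappa_\infty(\beta)=2\min\{\beta,\pi\}\qquad\text{for }1/2\le\beta\le1,$$
compared with $2\beta\pi$ without foresight. For $\beta\ge\pi$, the treatment may fail to slow growth at all.

At $\beta=1/2$ and $N\ge2$, a single infinite line of descent can be kept forever. So boundedness at $\beta_\infty$ in Theorem 1 cannot be improved to extinction in general.

## 5. Proof of Theorem 1

The proof has three steps.

1. We bound every feasible selection by $V$, path by path.
2. When $V$ is large, we find a self-financing mixture of finitely many family patterns.
3. We turn this mixture into a policy with finite foresight.

Standard facts used below are stated in Appendix A.

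### 5.1. A Pathwise Bound

**Lemma 1.** *If a selection satisfies (1), then for all $\beta'\ge\beta$, $\kappa\ge1$ and $n\ge1$,*
$$\beta\kappa^{-n}\|Z_n\|_p+(\beta'-\beta)\sum_{t=1}^n\kappa^{-t}\|Z_t\|_p\ \le\ \beta\|Z_0\|_p+\sum_{v\in Z_0}V_{\kappa,\beta'}(v).$$

*Proof.* The set $S_0\cup\dots\cup S_{n-1}$ is a union of subtrees at the members of $Z_0$, and $\sum_{v\in S_t}r_v=\|Z_{t+1}\|_p$. Therefore
$$\sum_{v\in Z_0}V_{\kappa,\beta'}(v)\ \ge\ \sum_{t=0}^{n-1}\kappa^{-t}\Big(\frac{\beta'}{\kappa}\|Z_{t+1}\|_p-|S_t|\Big).$$
Insert (1) and collect terms. ∎

### 5.2. A Self-Financing Mixture

Fix integers $B,L\ge1$. The *truncated tree* of $v$ is obtained from its family tree by making childless every individual that has more than $B$ children. It is a Galton–Watson tree whose mean matrix $R_B$ increases to $R$ as $B\to\infty$. For large $B$, the Perron root $\rho_B$ and the Perron probability vector $u_B$ are well defined, and they converge to $\rho$ and $u$.

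The *label* of $v$ is the ordered, typed tree formed by generations $0,\dots,L$ of its truncated tree. We consider only the finitely many labels that have positive probability under some $\mathbb P_i$.

For a label $\tau$, let $r(\tau)$ be the revenue of its first generation. Let $M_{\sigma\tau}$ be the expected number of children with label $\sigma$ in the truncated tree, given that the parent has label $\tau$. Finally, put
$$\bar V_{\kappa,\beta}=\sum_iu_i\,\mathbb E_iV_{\kappa,\beta}\in[0,\infty].$$

**Lemma 2.** *Suppose that $1<\kappa<\rho$ and*
$$\bar V_{\kappa,\beta}>\frac{\kappa}{\rho-\kappa}. \tag{6}$$
*Then, for some $B$ and $L$, there is a probability vector $\mathbf s$ on labels with*
$$M\mathbf s\ge\kappa\mathbf s,\qquad \beta\, r\cdot\mathbf s>\kappa. \tag{7}$$

*Proof.* For $j\le L$, the value of $V^{(j)}$ on the truncated tree is a function $V^{(j)}(\tau)$ of the label. For a label $\tau$ with root type $i$, let
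$$\nu(\tau)=u_{B,i}\,\mathbb P_i(\text{label}=\tau).$$
Then $\nu$ is a probability vector and $M\nu=\rho_B\nu$. By monotone convergence and (6), we can choose $B$ and $L$ so that $\rho_B>\kappa$ and
$$\nu\cdot V^{(L)}>\frac{\kappa}{\rho_B-\kappa}. \tag{8}$$

Suppose that (7) has no solution. Farkas' lemma, applied to $M-\kappa I$ and $\beta r-\kappa\mathbf 1$, gives a vector $\psi\ge0$ with
$$\kappa\psi\ \ge\ \beta r-\kappa\mathbf 1+M^{\top}\psi. \tag{9}$$

We claim that $\psi\ge V^{(j)}$ for all $j\le L$. This holds for $j=0$. Suppose it holds for some $j<L$. The values $V^{(j)}(y)$ at the children $y$ of the root are determined by the root's label $\tau$, so $(M^\top\psi)(\tau)\ge\sum_yV^{(j)}(y)$. Then (9), (3) and $\psi\ge0$ give $\psi\ge V^{(j+1)}$, which proves the claim.

On the other hand, the inner product of (9) with $\nu$ gives $\kappa\,\nu\cdot\psi\ge-\kappa+\rho_B\,\nu\cdot\psi$. Thus $\nu\cdot V^{(L)}\le\nu\cdot\psi\le\kappa/(\rho_B-\kappa)$, contradicting (8). ∎

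### 5.3. From the Mixture to a Policy

**Proposition 1.** *Let $1<\kappa<\kappa'<\rho$, and suppose that (6) holds at $(\kappa',\beta)$. There are $L<\infty$, $c\in(0,1]$ and $\epsilon(N)\downarrow0$ such that, for every initial population of size $N$, the following hold.*

*(a) Some policy with foresight $L$ achieves $|Z_t|\ge cN\kappa^t$ for all $t\ge0$, with probability at least $1-\epsilon(N)$.*

*(b) For every $T>L$, the same bound for $t\le T$ is achieved, with probability at least $1-\epsilon(N)$, by a feasible choice of $S_0,\dots,S_{T-1}$ that depends only on generations $0,\dots,T$.*

*Proof.* Take $B,L,\mathbf s$ from Lemma 2 at $\kappa'$, and let $\theta=\min\{1,\beta\min_ip_i\}$. It is always feasible to keep at most a fraction $\theta$ of the population. We may assume that $N$ is large.

(a) At time $0$, keep $\lfloor\theta N\rfloor$ individuals without looking ahead. Since $R$ is positive, the law of large numbers gives $c_1>0$ such that $Z_1$ contains at least $c_1N$ individuals of every label, with probability tending to $1$. This is uniform in the initial types, because at least a fraction $1/K$ of those kept share a type.

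Let $\delta=\theta c_1/\kappa$, and define quotas
$$n_\tau(t)=\lfloor\delta N\kappa^t\,\mathbf s_\tau\rfloor,\qquad t\ge1.$$
At time $t\ge1$, keep the first $n_\tau(t)$ members of $Z_t$ with label $\tau$, for each $\tau$. If there are too few, or if this violates (1), declare failure and keep nobody. This policy has foresight $L$. On the event above, it succeeds at time $1$.

Suppose it has succeeded up to time $t$. With $O(1)$ terms uniform in $N$ and $t$, (7) gives
$$\beta\|Z_{t+1}\|_p\ \ge\ \beta\,r\cdot n(t)\ \ge\ \delta N\kappa^t\kappa'-O(1)\ \ge\ \sum_\tau n_\tau(t+1).$$
So the next quotas are affordable.

Now condition on generations $0,\dots,t+L$. For $v\in S_t$, count the children with label $\sigma$ in the truncated tree of $v$. These counts are conditionally independent and lie in $[0,B]$. There are at most $\delta N\kappa^t$ of them, and their sum has conditional mean
$$(Mn(t))_\sigma\ \ge\ \delta N\kappa^t\kappa'\,\mathbf s_\sigma-O(1).$$
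Apply Hoeffding's inequality for each $\sigma$ with $\mathbf s_\sigma>0$. Since $\kappa'>\kappa$, the conditional probability of failure at time $t+1$ is at most $C\exp(-c_2N\kappa^t)$ for constants $C,c_2>0$. The sum over $t$ tends to $0$ as $N\to\infty$, which proves (a).

(b) The $\tau$-th column sum of $M^L$ is the size of generation $L$ of $\tau$. Since $M^L\mathbf s\ne0$, some label $\tau$ with $\mathbf s_\tau>0$ has a nonempty generation $L$.

Follow (a) through the choice of $S_{T-L}$, which uses only generations up to $T$. If no failure has occurred, there are $n_\tau(T-L)$ disjoint lines of descent from $S_{T-L}$ to generation $T$. In each remaining round, if $n$ of these lines are still present, keep the current members of $\lfloor\theta n\rfloor$ of them. Then
$$|Z_t|\ge(\theta/2)^Ln_\tau(T-L)\qquad\text{for }T-L<t\le T.$$
Decreasing $c$ completes the proof. ∎

### 5.4. Completion of the Proof

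Suppose that $(1,\beta)$ is not tame, so that $\bar V_{1,\beta}=\infty$. By (2) and Fatou's lemma, $\bar V$ is lower semicontinuous in $(\kappa,\beta)$. Hence (6) holds at some $(\kappa',\beta')$ with $1<\kappa'<\rho$ and $\beta'<\beta$.

By Proposition 1, budget $\beta'$ allows growth at every factor in $(1,\kappa')$. By Lemma 1, it allows no growth faster than $\kappa$ if $(\kappa,\beta')$ is tame. Therefore
$$\kappa_\infty(\beta)\ge\kappa_\infty(\beta')\ge\kappa'>1,\qquad\text{and}\qquad\beta>\beta'\ge\beta_\infty.$$
This shows that $(1,\beta)$ is tame exactly when $\beta\le\beta_\infty$, and that $\kappa_\infty(\beta)>1$ otherwise.

Part 1 follows from Lemma 1 with $\kappa=1$, taking $\beta'=\beta$ for the first claim and $\beta'\in(\beta,\beta_\infty)$ for the second. The upper bound in part 2 follows from Lemma 1 along tame values of $\kappa$ tending to $\kappa_\infty(\beta)$. Part 3 follows from Proposition 1(a), because $\bar V_{\kappa',\beta}=\infty$ for $\kappa<\kappa'<\kappa_\infty(\beta)$.

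It remains to attain $\kappa_\infty(\beta)$. Take numbers $\kappa_k>1$ increasing strictly to $\kappa_\infty(\beta)$, and let $L_k,c_k,\epsilon_k$ be given by Proposition 1. Fix $\eta>0$, and choose $N_k$ with $\epsilon_k(N_k)\le\eta2^{-k}$. Then choose $T_k>L_k$ with
$$c_k\kappa_k^{T_k}\ge N_{k+1},\qquad T_k\ge k\sum_{j\le k+1}|\ln c_j|.$$

In stage $k$, use Proposition 1(b) with $\kappa_k$ for $T_k$ rounds. A stage reveals nothing beyond its last generation, so the next stage starts with independent, unexamined family trees. If $N\ge N_1$, all stages succeed with probability at least $1-\eta$. On this event, at any time $t$ in stage $k+1$,
$$\ln|Z_t|\ \ge\ -\frac tk+\sum_{t'<t}\ln\kappa_{k(t')},$$
where $k(t')$ is the stage containing round $t'$. Hence $\liminf_t|Z_t|^{1/t}\ge\kappa_\infty(\beta)$. ∎

## 6. Proof of Theorem 2

The variables $r$ and $\|\xi\|$ are within constant factors of each other, so the moment conditions may be read for either.

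### 6.1. Lower Bounds

**Lemma 3.** *Let $\kappa\ge1$ and $1<\lambda<\rho$, and let $x_n$ satisfy $\beta\kappa^{-n-1}x_n-n\to\infty$. Suppose that, for some type $i$, we have $\lambda^n\mathbb P_i(r>x_n)\ge1$ for infinitely many $n$. Then $(\kappa,\beta)$ is not tame.*

*Proof.* Choose $B$ with $R_B$ positive and $\rho_B>\lambda$. By the Kesten–Stigum theorem, there is $c>0$ such that, for all large $n$, generation $n$ contains at least $\lambda^n$ individuals of type $i$ with probability at least $c$.

So, for infinitely many $n$, generation $n$ contains some $y$ with $r_y>x_n$ with probability at least $c(1-e^{-1})$. Taking $A$ in (2) to be the path from the root to $y$ gives $V_{\kappa,\beta}\ge\beta\kappa^{-n-1}x_n-(n+1)$. Thus $V_{\kappa,\beta}=\infty$ with probability at least $c(1-e^{-1})$. ∎

Suppose that $r$ has no exponential moment under some $\mathbb P_i$. Then Lemma 3 applies with $\kappa=1$, $x_n=2n/\beta$ and any $\lambda\in(1,\rho)$, since otherwise $r$ would have an exponential tail. Hence $\beta_\infty=0$.

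Next, let $1\le\kappa<\rho^{1/\omega}$. Choose $\kappa'>\kappa$ and $s>\omega$ with $\lambda:=(\kappa')^s<\rho$, and put $x_n=(\kappa')^n$. Lemma 3 applies, since otherwise $r$ would have finite moments of all orders below $s$ under every $\mathbb P_i$. Hence $\kappa_\infty(\beta)\ge\rho^{1/\omega}$ for every $\beta>0$.

### 6.2. Upper Bounds

Assume the exponential moment condition. Choose $\lambda,\epsilon>0$ with
$$C_0:=\max_i\mathbb E_i\big[e^{\lambda r}(1+\epsilon)^{\|\xi\|}\big]<\infty.$$
Choose $h>0$ with $e^{-h}C_0\le\epsilon$, and set $\beta=\lambda/h$ and $\kappa=1$. If $\mathbb E_ie^{hV^{(n)}}\le1+\epsilon$ for all $i$, then (3) gives
$$\mathbb E_ie^{hV^{(n+1)}}\le1+e^{-h}C_0\le1+\epsilon.$$
By induction and monotone convergence, $(1,\beta)$ is tame. This proves part 1.

For part 2 we may assume $\omega>1$, since $\kappa_\infty\le\rho$. Fix $\kappa>\rho^{1/\omega}$. Choose $s\in(1,\omega)$ and $\epsilon>0$ with $(1+\epsilon)\rho<\kappa^s$. Let $\ell$ be a positive vector with $R^\top\ell=\rho\ell$. We claim that, for small $\beta$,
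$$\mathbb E_iV^{(n)}\le\beta\ell_i\quad\text{and}\quad\mathbb E_i(V^{(n)})^s\le\beta\ell_i\qquad\text{for all }i,n. \tag{10}$$

This holds for $n=0$. Assume it for $n$, and put
$$\Xi=\kappa^{-1}\Big(\beta r+\sum_yV^{(n)}(y)\Big),$$
where the sum is over the children of the root. Apply Lemma 7 of Appendix A conditionally on $\xi$. Since $\mathbb E_i\|\xi\|^s<\infty$, we obtain
$$\kappa^s\,\mathbb E_i\Xi^s\ \le\ (1+\epsilon)\rho\beta\ell_i+C\beta^s,$$
with $C$ independent of $n$ and $\beta$. As $s>1$, it follows that $\mathbb E_i\Xi^s\le\beta\ell_i$ for small $\beta$.

Both $V^{(n+1)}=(\Xi-1)^+$ and its $s$-th power are at most $\Xi^s$. This proves (10), so $(\kappa,\beta)$ is tame for small $\beta$. ∎

## 7. Proof of Theorem 3

By Theorem 1, it suffices to show that tameness of $(1,1/d)$ implies extinction and is equivalent to (5). We first prove extinction. We then express tameness through one power series, which we compute.

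Put $q=1-1/\mu$, and define
$$W_v=d\,V_{1,1/d}(v),\qquad Y_v=1+W_v,\qquad X_v=\sum_{y\in\mathrm{ch}(v)}Y_y.$$
By (2) and (3),
$$W_v=\sup_A\sum_{y\in A}(\xi_y-d)=(X_v-d)^+,$$
where $\xi_y$ is the number of children of $y$. Let $\mathcal C$ be the set of individuals $y$ such that $W>0$ along the whole path from the root to $y$.

In the tame case, $W$ is a finite integer, so the supremum is attained by a finite subtree. That subtree contains $\mathcal C$, since otherwise it could be improved by attaching an optimal subtree at a missing member of $\mathcal C$ of least generation. Also, if $\mathcal C$ is nonempty, a deepest member of it has children, all with $W=0$. Thus, in the tame case,
$$\mathcal C\text{ is almost surely finite},\qquad \mathbb P(W=0)>0. \tag{11}$$

### 7.1. Tameness Implies Extinction

**Lemma 4.** *If $(1,1/d)$ is tame, then almost surely every feasible selection dies out.*

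*Proof.* For a feasible selection, let $H_t=\sum_{v\in Z_t}Y_v$. Then $H_{t+1}=\sum_{v\in S_t}X_v$, and so
$$H_t-H_{t+1}=\big(|Z_t|-d|S_t|\big)+\sum_{v\in Z_t\setminus S_t}W_v+\sum_{v\in S_t}(d-X_v)^+.$$
All three terms are nonnegative. Hence every selected individual has $X_v\le H_0$, and only finitely many have $X_v<d$. If the selection survives, König's lemma gives an infinite line of descent on which eventually $d\le X_v\le H_0$. We show that almost surely no such line exists.

Marked by the values $X_v$, the tree is a multi-type Galton–Watson tree. Indeed, the marks before generation $n$ are functions of the first $n$ generations and the marks in generation $n$. Given all of these, the trees rooted in generation $n$ are independent, each conditioned on its own mark.

By (4) and (11), every positive mark has positive probability. A parent with mark $i\ge d$ has on average
$$\frac{\mathbb P(X=j)}{\mathbb P(X=i)}\,h(i-j+d-1)$$
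children with mark $j\ge d$, where
$$h(k)=\sum_{n\ge1}n\,\mathbb P(\xi=n)\,\mathbb P(Y_1+\dots+Y_{n-1}=k)$$
and the $Y_l$ are independent copies of $Y$. Note that $0<h(k)\le\rho$ for $k\ge0$.

Restrict the marked process to marks in an interval $I\subset[d,\infty)$ of $n$ integers. The restricted process has bounded offspring, because $\xi_v\le X_v$. Its mean matrix is diagonally conjugate to $(h(i-j+d-1))_{i,j\in I}$. This matrix is primitive, since its entries with $|i-j|\le1$ are positive. Its Perron root $\lambda_n$ depends only on $n$, and $\lambda_n<\lambda_{n+1}$.

When $I\subset[d+1,\infty)$, the restricted process lies in $\mathcal C$ and dies out by (11). Thus $\lambda_n\le1$ for all $n$, and hence $\lambda_n<1$ for all $n$. The process restricted to $[d,H]$ therefore dies out for every $H$. There are only countably many choices of $H$ and of the starting individual, which completes the proof. ∎

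### 7.2. Reduction to a Power Series

Define formal power series in $z$ and $w$ by
$$G=z+\sum_{k\ge2}G_k(w)z^k,\qquad U=\frac1{1-G}=\sum_{n\ge0}U_n(w)z^n,\qquad G_k=w\,U_{k+d-1}\quad(k\ge2). \tag{12}$$
These equations determine $G$ uniquely, order by order in $w$. Iterating them from $G^{(0)}=z$ gives series $G^{(n)}$ with nonnegative coefficients that increase coefficientwise to $G$. For $z,w\ge0$, we regard these series as sums in $[0,\infty]$.

**Lemma 5.** *The pair $(1,1/d)$ is tame if and only if there are $\gamma,w>0$ with*
$$w=\frac\pi\mu\gamma^{d-1},\qquad U(\gamma,w)=\mu. \tag{13}$$

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. positive integers, independent of $\xi$, and put $g(z)=q\,\mathbb Ez^{Y_1}$. By (4),
$$q\,\mathbb P(Y_1+\dots+Y_\xi=n)=\frac\pi\mu\,[z^n]\frac1{1-g(z)},\qquad n\ge1. \tag{14}$$
The same convolution identity holds for defective laws.

Suppose that (13) holds, and let $g(z)=G(\gamma z,w)$. Then $g(1)=1-1/\mu=q$, so $g/q$ generates a probability law on $\{1,2,\dots\}$. For this law, (12), (13) and (14) show that $Y_1$ and $1+(Y_1+\dots+Y_\xi-d)^+$ give the same mass to every $k\ge2$. They therefore have the same distribution. By induction using (3), this distribution stochastically dominates $1+dV^{(n)}$ for every $n$. So $(1,1/d)$ is tame.

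Conversely, assume tameness. Put $\gamma=q\,\mathbb P(W=0)>0$ and $w=(\pi/\mu)\gamma^{d-1}$. Let
$$g^{(n)}(z)=q\,\mathbb E\big[z^Y;\ \mathcal C\text{ has no member in generation }n\big].$$
Then $g^{(0)}=\gamma z$, and the coefficient of $z$ in every $g^{(n)}$ is $\gamma$. For $k\ge2$, decomposing at the root and using (14) gives
$$[z^k]g^{(n+1)}=\frac\pi\mu\,[z^{k+d-1}]\frac1{1-g^{(n)}}.$$
Hence $g^{(n)}(z)=G^{(n)}(\gamma z,w)$. Set $z=1$ and let $n\to\infty$. By (11), $G(\gamma,w)=q$, so $U(\gamma,w)=\mu$. ∎

### 7.3. Computing the Series

Let $\varphi(y)=y(1-y)^{d-1}$. For a parameter $x$, put
$$w(x)=x(1-dx)^{d-1},\qquad D=\frac{1-dx}{(1-x)^2}.$$
On $[0,1/d]$, the function $w(x)$ increases to a maximum $w_c$ at $x=d^{-2}$ and then decreases.

Let $a$ and $b$ be the roots of $y^2-(1+x-z/D)\,y+x=0$, with $(a,b)=(x,1)$ at $z=0$. Thus
$$ab=x,\qquad(1-a)(1-b)=z/D. \tag{15}$$

**Lemma 6.** *The pairs $(z,w)\in(0,\infty)^2$ with $U(z,w)<\infty$ are exactly those obtained, through (15) and $w=w(x)$, from numbers*
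$$0<a\le b<1,\qquad ab\le d^{-2}. \tag{16}$$
*For these pairs,*
$$U(z,w)=\frac{\varphi(a)}{\varphi(ab)},\qquad \frac{z^{d-1}}{w\,U(z,w)}=\frac{\varphi(b)}{\varphi(ab)}. \tag{17}$$

*Proof. Step 1: the formal solution.* The function
$$\mathcal U(z,x)=\frac{\varphi(a)}{\varphi(x)}=\frac1b\Big(\frac{1-x/b}{1-x}\Big)^{d-1}$$
is analytic near $(0,0)$. At $z=0$ we have
$$\mathcal U=1,\qquad\frac{\partial b}{\partial z}=-\frac1{D(1-x)},\qquad\frac{\partial\,\mathcal U}{\partial b}=-\frac{1-dx}{1-x}.$$
So $\mathcal U=1+z+O(z^2)$.

By (15), $\varphi(a)\varphi(b)=x(z/D)^{d-1}=\varphi(x)^2z^{d-1}/w(x)$. This gives the second identity of (17) for $\mathcal U$. It follows that
$$w(x)\,\mathcal U+\frac{z^{d-1}}{\mathcal U}=\frac{w(x)}{\varphi(x)}\big(\varphi(a)+\varphi(b)\big).$$
The sum $\varphi(a)+\varphi(b)$ is a symmetric polynomial of degree $d$ in $a$ and $b$. Since $ab=x$ and $a+b$ is affine in $z$, the right side is a polynomial of degree at most $d$ in $z$. Its coefficient of $z^{k+d-1}$ thus vanishes for every $k\ge2$, which says that $1-1/\mathcal U$ solves (12). By uniqueness, $U(z,w(x))=\mathcal U(z,x)$ as formal series.

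*Step 2: convergence in $z$.* Write $\mathcal U=\sum_n\mathcal U_n(x)z^n$. Expanding the quadratic formula for $b$ shows that each $\mathcal U_n$ is a rational function, with poles only at $1$ and $1/d$.

Fix $x\in(0,1/d)$. Then
$$b-a=(1-x)\sqrt{(1-z/z_-)(1-z/z_+)},\qquad z_\pm(x)=\frac{1-dx}{(1\mp\sqrt x)^2}.$$
We can write $\varphi(a)=P(z)+Q(z)(b-a)$ and $\varphi(b)=P(z)-Q(z)(b-a)$ with polynomials $P,Q$. Here $Q\not\equiv0$, because $\varphi(a)\ne\varphi(b)$ at $z=0$.

Hence $\sum_n\mathcal U_n(x)z^n$ has radius of convergence exactly $z_-(x)$. Like the binomial series of the square root, it converges absolutely on the closed disc, and its sum there is $\varphi(a)/\varphi(x)$. Note that $z_-(x)$ is strictly decreasing in $x$.

*Step 3: convergence in $w$.* The inverse series $x(w)$ is the increasing limit of the iteration $x\mapsto w(1-dx)^{-(d-1)}$ started at $0$, so it has nonnegative coefficients. For $0<w\le w_c$, it converges to the least positive fixed point, which is the root of $w(x)=w$ in $(0,d^{-2}]$. The Taylor series of each $\mathcal U_n$ has radius at least $1/d>d^{-2}$. By absolute convergence,
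$$U_n(w(x))=\mathcal U_n(x)\qquad\text{for }0\le x\le d^{-2}.$$

Suppose that all $U_n(w_0)$ were finite for some $w_0>w_c$. By analytic continuation, the last identity would then hold on all of $[0,1/d)$. Choose $0<x<d^{-2}<x'<1/d$ with $w(x)=w(x')$. Then $\mathcal U_n(x)=\mathcal U_n(x')$ for all $n$. By Step 2, $z_-(x)=z_-(x')$, which is impossible.

Therefore $U(z,w)<\infty$ exactly when $w=w(x)$ for some $x\in(0,d^{-2}]$ and $z\le z_-(x)$. As $z$ runs through $(0,z_-(x)]$, the root $b$ runs through $[\sqrt x,1)$. This gives (16) and (17). ∎

### 7.4. Completion of the Proof

By Lemmas 5 and 6, tameness is equivalent to the existence of $(a,b)$ satisfying (16) and
$$\varphi(ab)=\pi\,\varphi(b),\qquad\varphi(a)=\mu\,\varphi(ab). \tag{18}$$

For $a,b\in(0,1)$, put $s=(1-b)/(1-ab)\in(0,1)$. The first equation of (18) says that $a=\pi s^{d-1}$. Its solutions in $(0,1)^2$ are therefore
$$a(s)=\pi s^{d-1},\qquad b(s)=\frac{1-s}{1-\pi s^d},\qquad 0<s<1.$$
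The function $b$ is decreasing, since $\pi\big(ds^{d-1}-(d-1)s^d\big)<1$.

Along this curve, $(1-a)/(1-ab)=1-\pi s^d$. The second equation of (18) thus becomes $F(s)=\mu$, where
$$F(s)=\frac{(1-\pi s^d)^d}{1-s}.$$
Differentiation gives
$$(1-s)\frac{F'(s)}{F(s)}=1-d^2a(s)b(s). \tag{19}$$
In this notation, (5) says that $b(s)\ge1/d$ and $F(s)\ge\mu$.

Suppose that (16) and (18) hold. Then $\varphi(a)=\rho\,\varphi(b)>\varphi(b)$, although $a\le b$. Since $\varphi$ increases on $[0,1/d]$, we must have $b>1/d$. So (5) holds.

Conversely, suppose that $s$ satisfies (5). As $F(0)=1<\mu$, there is a least $s_0\in(0,s]$ with $F(s_0)=\mu$. Then $F'(s_0)\ge0$, so $a(s_0)b(s_0)\le d^{-2}$ by (19). Also $b(s_0)\ge b(s)\ge1/d$, and hence $a(s_0)\le1/d\le b(s_0)$. Thus (16) and (18) hold.

So tameness is equivalent to (5). Lemma 4 and Theorem 1 now give Theorem 3. ∎

*Proof of Corollary 1.* For $\pi=1$, the first inequality in (5) always holds, so (5) has a solution exactly when $\rho\le\rho_d$. For $d=2$, the function $F(s)=(1-s)(1+s)^2$ has maximum $32/27$, at $s=1/3$.

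For the asymptotics, fix $c>0$ and let $s_c=1-c\ln d/d$, so that $s_c^d=d^{-c+o(1)}$. If $c>1$, then $F(s_c)\sim d/(c\ln d)$. If $c<1$, then $F(s)\le d/(c\ln d)$ for $s\le s_c$, while $F(s)\le d(1-s_c^d)^{d-1}\to0$ for $s\ge s_c$. Let $c\to1$. ∎

## 8. Conclusions and Future Work

When survivors may be chosen with knowledge of their descendants, the mean matrix no longer determines growth in the model of [1]. The growth factor is instead the blow-up point of the recursion (3), and it depends on the offspring laws beyond their means, including their tails. For birth–death tumors, the dose that works against every selection can be much larger than the dose that works against selection by type.

Three questions remain open. First, our proof gives no bound on the foresight $L$ needed to come within a given distance of $\kappa_\infty$. Second, Theorem 3 uses the integrality of $1/\beta$, and it locates the threshold without giving a closed form for the growth factor above it. Third, we do not know the value of $\beta_\infty$ for a stochastic version of the two-compartment tumor in [1].

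## Appendix A. Technical Preliminaries

We use the following standard results.

- **Kesten–Stigum theorem** [13, Ch. V]. Consider a finite-type Galton–Watson process with bounded offspring and a primitive mean matrix with Perron root $\lambda>1$. From any ancestor, with positive probability, $\lambda^{-n}$ times the population vector in generation $n$ converges to a strictly positive vector.
- **Hoeffding's inequality.** A sum of at most $n$ independent variables with values in $[0,B]$ falls short of its mean by $x>0$ or more with probability at most $\exp(-2x^2/(nB^2))$.
- **Farkas' lemma.** For a matrix $A$ and a vector $f$, either some $\mathbf s\ge0$ satisfies $A\mathbf s\ge0$ and $f\cdot\mathbf s>0$, or some $\psi\ge0$ satisfies $f+A^\top\psi\le0$.
- **Perron–Frobenius theory.** A proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius.

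The last lemma is a form of Rosenthal's inequality with leading constant close to $1$.

**Lemma 7.** *For $s>1$ and $\epsilon>0$, there is $C<\infty$ such that any finite family of independent nonnegative variables $X_j$ with finite $s$-th moments satisfies*
$$\mathbb E\Big(\sum_jX_j\Big)^s\le(1+\epsilon)\sum_j\mathbb EX_j^s+C\Big(\sum_j\mathbb EX_j\Big)^s.$$

*Proof.* Let $T=\sum_jX_j$ and $\eta\in(0,1)$. There is $C_1$ such that $(x+y)^{s-1}\le(1+\eta)x^{s-1}+C_1y^{s-1}$ for all $x,y\ge0$. Since $X_j$ and $T-X_j$ are independent,
$$\mathbb ET^s=\sum_j\mathbb E[X_jT^{s-1}]\le(1+\eta)\sum_j\mathbb EX_j^s+C_1\,\mathbb ET\ \mathbb ET^{s-1}.$$
By the inequalities of Jensen and Young, the last term is at most $\eta\,\mathbb ET^s+C_2(\mathbb ET)^s$, with $C_2$ depending only on $s$ and $\eta$. Rearrange, and choose $\eta$ so that $(1+\eta)/(1-\eta)\le1+\epsilon$. ∎
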